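\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}

\title{The Exact Asymptotic Price of Non-Adaptive Distributed Compression\\ under Absolute Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we find how much extra load a network needs when its nodes do not know how their messages are correlated.
Each of $n$ nodes holds one number in $[-1,1]$, and the message vector is within mean absolute error $D$ of one of $e^R$ words that only the gateway knows.
An informed central encoder would attain error $D$ with load $R$.
We show that the least load with which a non-adaptive code attains error $D_0$, for every such set of words, is $(\Lambda(D,D_0)+o(1))R$, where $\Lambda$ is given by an explicit scalar recursion.
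Here $0<D<D_0<1$ are fixed, $R$ and $n/R$ tend to infinity, the failure probability vanishes, randomness is shared, and the gateway does not transmit.
For example, $\Lambda(D,2D)=5-2D$.
A layered quantized network code attains this load in one pass over any spanning tree with one edge into the gateway, and the converse holds even if all nodes cooperate freely.
Finally, we replace absolute error by a family of finite metrics. The losses in load and distortion can be bounded by constant factors, on all such networks and for all $R\ge\log2$, exactly when the metrics embed into $\ell_1$ with bounded distortion.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper, we consider a multi-hop network that gathers correlated real-valued messages at a gateway.
The gateway knows the correlation model and the sensor nodes do not.
Nabaee and Labeau \cite{NL1,NL2} proposed Quantized Network Coding (QNC) for this setting, with the aim of matching the efficiency of encoders that are adapted to the correlation.
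For sparse messages, they obtained a sufficient condition on the load \cite{NL1}.
This leaves open how close a non-adaptive code can come to an informed one.
We answer this question for absolute error, averaged over the nodes, in the worst case over correlation models of a given size.

For lossless recovery of discrete messages, little has to be known at the encoders.
Random binning \cite{SW} and random linear network coding \cite{Ho} do not use the joint distribution.
Lossy recovery is different.
In Wyner--Ziv coding \cite{WZ}, the quantizer and the bin size are both matched to the correlation, as they are in the bounded rate loss result for dense Gaussian fields \cite{Kashyap}.
A quantizer that is too coarse discards useful information. One that is too fine records so much noise that its bins cannot be resolved.

The closest non-adaptive results come from sketching and distributed inference.
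The parity sketches of Kushilevitz, Ostrovsky and Rabani \cite{KOR} can be computed inside a network, and they give a load of the right order for absolute error.
Exact constants are known for testing against independence \cite{AC} and for the global minimax risk of estimating one correlation coefficient \cite{HLPS}.
The latter work combines weak test channels with binning, as we do. Its local upper and lower bounds meet at zero correlation.
For other distances, Andoni, Krauthgamer and Razenshteyn \cite{AKR}, building on \cite{AJP}, show that a family of norms closed under $\ell_1$-sums has constant-size sketches exactly when it embeds into $\ell_1$.
They also point out that sketchability does not force a general metric to embed into $\ell_1$.

Our main result is a coding theorem with a matching converse.
Suppose that an informed encoder attains error $D$ by naming one of $e^R$ words.
For fixed $0<D<D_0<1$ and $1\ll R\ll n$, with shared randomness and no feedback from the gateway, the optimal non-adaptive load for error $D_0$ is asymptotically $\Lambda(D,D_0)R$.
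We call $\Lambda$ the \emph{price} of non-adaptivity, and we know of no earlier determination of it.
For small $D$ and $D_0=\beta D$, the price tends to $(\beta^2+1)/(\beta-1)^2$ when $\beta\ge2$. For $\beta<2$ it is governed by the recursion $z\mapsto z+1/z$.
The price is the same for a network with one sample per node as for a single uninformed encoder that sees all messages.
Our second result shows that, for general finite metrics, multi-hop networks do force an embedding into $\ell_1$ if the losses are to be bounded for all model sizes.

In section~\ref{sec:model}, we define the problem, and in section~\ref{sec:parity}, we recall what parity sketches achieve.
Section~\ref{sec:code} describes layered QNC.
In section~\ref{sec:analysis}, we derive its load, show that this load is optimal, and apply it to nearly sparse messages.
Other distortion measures are treated in section~\ref{sec:metric}, and section~\ref{sec:conclusion} contains our concluding remarks.

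\section{Network Model and Notation}
\label{sec:model}

The network is a directed graph with lossless edges, sensor nodes $\mathcal V=\{1,\dots,n\}$, and a gateway $v_0$.
Throughout, we assume that it has a spanning tree, directed towards $v_0$, in which exactly one edge $(v_1,v_0)$ enters the gateway.
This holds whenever the sensor nodes are strongly connected and one of them has an edge to $v_0$.
It also holds for the \emph{line} $1\to2\to\cdots\to n\to v_0$.
All nodes and the gateway know the tree. They share a random variable $\rho$, independent of the messages and of the correlation model, which includes all randomness used by the code.
The gateway does not transmit.

Let $M$ denote everything that the gateway receives.
A code has \emph{load} at most $\ell$ if, for each value of $\rho$, the variable $M$ takes at most $e^\ell$ values, and so does the whole content of each edge.
Thus we bound the traffic on each edge as well as the total delivered to the gateway, which is the quantity counted in \cite{NL1}.
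Logarithms are natural.

Node $v$ holds one message $x_v\in[-1,1]$, and distortion is measured by
\[
d(x,y)=\frac1n\sum_{v=1}^n|x_v-y_v| .
\]
A \emph{correlation model} is a set $\C\subset[-1,1]^n$ of at most $e^R$ words.
An \emph{$(R,D,D_0,\delta)$-code} consists of encoding operations that do not depend on $\C$, and a decoder $\hat x=\hat x(M,\rho,\C)\in[-1,1]^n$, such that for every model $\C$ and every $x$,
\begin{equation}\label{eq:code}
\min_{y\in\C}d(x,y)\le D\quad\Longrightarrow\quad \Prob\big(d(x,\hat x)>D_0\big)\le\delta .
\end{equation}
The probability is over $\rho$ only.
An encoder that knew both $x$ and $\C$ would attain distortion $D$ with load $R$.

In \cite{NL1}, the messages are exactly sparse and the expected error is constrained at each node.
Here, the messages only have to be near the model on average, so a few of them can be arbitrary.
Accordingly, the error is also averaged over the nodes.

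We use the same definitions for messages, words and reconstructions in another alphabet $\X$, with $|a-b|$ replaced by a function $d(a,b)$.

\section{Parity Sketching}
\label{sec:parity}

As a baseline, we state the consequence of \cite{KOR} for our problem, without optimizing constants.
Suppose that a finite measure space $T$ indexes binary functions $b_t:\X\to\{0,1\}$, and that the measure of $\{t:b_t(a)\ne b_t(a')\}$ lies between $d(a,a')$ and $Kd(a,a')$.
For absolute error, the functions $b_t(a)=\mathbf 1\{a>t\}$, $t\in[-1,1]$, give $K=1$.

Draw a Poisson process on $\mathcal V\times T$, whose intensity at each node is the measure of $T$ divided by $2nKD$.
The parity of the bits $b_t(x_v)$ at its points can be added up along the tree, using one bit per edge.
It differs from the corresponding parity of a word $y$ with probability at most $(1-e^{-1})/2<0.32$ if $d(x,y)\le D$, and at least $(1-e^{-2})/2>0.42$ if $d(x,y)>2KD$.
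The decoder collects $\lceil200(R+3)\rceil$ independent parities and outputs a word with the fewest disagreements.
By Hoeffding's inequality, each word in one of these two cases has its fraction of disagreements on the wrong side of $0.37$ with probability at most $e^{-R-3}$.

\begin{corollary}\label{cor:parity}
Under the above assumption, for every $R\ge0$ and $D>0$, every network has an $(R,D,2KD,1/10)$-code with load at most $\lceil200(R+3)\rceil\log2$.
\end{corollary}

For absolute error, the load is therefore of order $R$.
To reach the optimal load, we use a different encoder and a decoder that combines several words of the model.

\section{Layered Quantized Network Coding}
\label{sec:code}

A \emph{feature map} is a measurable function $\xi:\X\times T\to\Xi$, where $T$ is a probability space and $\Xi\subset[-1,1]$ is finite.
Let $\Omega=\mathcal V\times T$, with the uniform distribution on $\mathcal V$, and write $\xi^x(v,t)=\xi(x_v,t)$.
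Norms, inner products and conditional expectations of functions on $\Omega$ refer to this probability space.
For absolute error, we take $t$ uniform on $[-1,1]$ and $\xi(a,t)=\operatorname{sign}(a-t)$, with $\operatorname{sign}(0)=1$. Then
\begin{equation}\label{eq:features}
\E_t[\xi(a,t)]=a,\qquad \langle\xi^x,\xi^y\rangle=1-d(x,y).
\end{equation}

A \emph{packet} has three parameters: a number of samples $g$, a bias $0<\sigma\le1/2$, and a \emph{level} $\tau\in[0,1]$. Put
\[
L=g\sigma^2/2,\qquad N=\lceil e^{L\tau}\rceil .
\]
For each packet, the shared randomness supplies fresh independent variables: points $\omega_1,\dots,\omega_g$ drawn from $\Omega$ and, for every nonempty $G\subseteq\{1,\dots,g\}$ and $u\in\{\pm1\}^G$, a unit exponential $E_{G,u}$ and a uniform element $h_G(u)$ of $\mathbb Z_N$.

The nodes act from the leaves towards the gateway.
Each node collects the pairs $(i,\xi^x(\omega_i))$ for the points located at itself, together with the pairs forwarded by its children.
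If it holds fewer than $\sqrt g$ pairs and is not $v_1$, it forwards them.
Otherwise, their indices form a \emph{group} $G$ (if there are any), which the node quantizes to
\begin{equation}\label{eq:race}
U_G=\arg\min_{u\in\{\pm1\}^G}\frac{E_{G,u}}{P_G(u)},\qquad
P_G(u)=\prod_{i\in G}\frac{1+\sigma\,\xi^x(\omega_i)u_i}{2}.
\end{equation}
This is the exponential-race method of channel simulation \cite{LE,LA}. The string $U_G$ has law $P_G$, and the minimum in (\ref{eq:race}) is a unit exponential.
Every node sends its parent the sum in $\mathbb Z_N$ of its children's sums, plus $h_G(U_G)$ if it formed a group.
The gateway receives
\[
h(U)=\sum_G h_G(U_G)\in\mathbb Z_N,
\]
where $U\in\{\pm1\}^g$ is assembled from the strings $U_G$.
There are at most $\sqrt g+1$ groups. They depend only on the tree and the points $\omega_i$, so the gateway knows them.
The packet adds at most $L\tau+O(\sqrt g\log g)$ to the load.

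The code sends packets at several levels, in repeated rounds.
The reason is as follows.
To an observer who predicts $\xi^x$ with mean squared error $V$, a packet has an uncertainty of about $L\min(V,\tau)$.
A mixture of levels can therefore realize any concave nondecreasing uncertainty profile $R f(V)$, at load $Rf(1)$.
We choose $f$ so that, as long as the distortion is too large, knowing the right word would lower this uncertainty by at least $R$.

Finally, $\lceil R^{2/3}\rceil$ independently and uniformly chosen nodes forward their messages, rounded to a fixed fine precision.
These \emph{check samples} add $o(R)$ to the load.
Suppose that the decoder has used the packets to form a list of $e^{O(\sqrt R)}$ reconstructions.
By Hoeffding's inequality and a union bound, the check samples estimate all their distortions to any prescribed constant accuracy, with probability $1-o(1)$.
Hence the decoder can choose a reconstruction that is within any prescribed constant of the best one on the list.

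\section{Load Analysis for Layered Quantized Network Coding}
\label{sec:analysis}

For a finite-valued function $B$ on $\Omega$, define
\[
V(B)=\big\|\xi^x-\E[\xi^x\mid B]\big\|^2\in[0,1],
\]
and define $V(B,\xi^y)$ by conditioning on both functions.
Our first theorem says that the decoder finds a summary $B$ of the messages which a given word of the model cannot improve by much.

\begin{theorem}\label{th:list}
Fix a feature map, $\delta>0$, and a concave, nondecreasing, Lipschitz function $f$ on $[0,1]$ with $f(0)=0<f(1)$.
There are a finite set $\mathcal A$ and constants $C,R_0$, independent of $n$ and of the network, such that for $R\ge R_0$ a layered code with load at most $(f(1)+\delta)R$ has the following property.
For every model $\C$, the decoder can compute from the packets a list of at most $e^{C\sqrt R}$ functions $B:\Omega\to\mathcal A$.
For every $x$ and every $y\in\C$, with probability at least $1-\delta$, some function on the list satisfies
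\begin{equation}\label{eq:list}
f(V(B))<f(V(B,\xi^y))+1 .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~A.
\end{proof}

We now specialize to absolute error. For $0<D<D_0<1$, put
\[
c=1-D,\qquad c_0=1-D_0,\qquad \Delta=D_0-D,\qquad \lambda=D_0/\Delta^2,
\]
and
\[
S(s)=\begin{cases}c^2,& s\le cc_0,\\[2pt]
s+\dfrac{\Delta^2s}{s-c_0^2},& s\ge cc_0 .\end{cases}
\]
The price of non-adaptivity will be
\begin{equation}\label{eq:price}
\boxed{\ \Lambda(D,D_0)=\min_{j\ge0}\big\{\,j+\lambda(1-s_j)\,\big\},\qquad s_0=cc_0,\quad s_{j+1}=S(s_j).\ }
\end{equation}
The function $S$ measures how much a word within distance $D$ must improve a prediction that is not yet good enough for distortion $D_0$.

\begin{lemma}\label{lem:moment}
Let $\xi$ and $Y$ be $\pm1$-valued random variables with $\E[\xi Y]\ge c$, and let $B$ be finite-valued.
If $\E\big|\E[\xi\mid B]\big|\le c_0$, then $s=\E\big[\E[\xi\mid B]^2\big]$ satisfies $s\le c_0$ and
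\[
\E\big[\E[\xi\mid B,Y]^2\big]\ge S(s).
\]
\end{lemma}
\begin{proof}
Let $z=\E[\xi\mid B,Y]$, $a=|\E[\xi\mid B]|$, and $b=\E[\,|z|\mid B]-a\ge0$.
Then $s=\E a^2\le\E a\le c_0$ and $\E[a+b]\ge\E[zY]\ge c$.
By Jensen's inequality, $\E z^2\ge\E(a+b)^2\ge c^2$, which settles the case $s\le cc_0$.
For $cc_0\le s\le c_0$, define
\begin{equation}\label{eq:params}
\gamma=s/c_0,\qquad \mu=1-c_0/\gamma,\qquad \eta=\Delta/\mu .
\end{equation}
These satisfy $0<\mu<1$, $0<\eta\le\gamma\le1$ and $S(s)=s+\Delta^2/\mu$. We have
\[
2ab+b^2-2\eta b+\eta^2\Big(1-\frac a\gamma\Big)^2
=\Big(b-\eta\Big(1-\frac a\gamma\Big)\Big)^2+2ab\Big(1-\frac\eta\gamma\Big)\ge0 .
\]
Taking expectations gives
\[
\E z^2-s\ \ge\ \E[2ab+b^2]\ \ge\ 2\eta(c-\E a)-\eta^2\Big(1-\frac{2\E a}{\gamma}+\frac{s}{\gamma^2}\Big).
\]
The right side is nonincreasing in $\E a$, because $\eta\le\gamma$.
At $\E a=c_0$, it equals $2\eta\Delta-\eta^2\mu=\Delta^2/\mu$.
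\end{proof}

\begin{theorem}\label{th:direct}
Let $0<D<D_0<1$ and $\delta>0$. There is $R_0=R_0(D,D_0,\delta)$ such that, for every $R\ge R_0$, every $n$ and every network of section~\ref{sec:model}, layered QNC gives an $(R,D,D_0,\delta)$-code with load at most $(\Lambda(D,D_0)+\delta)R$.
\end{theorem}
\begin{proof}
For $s\ge cc_0$, we have $S(s)=s+\Delta^2+\Delta^2c_0^2/(s-c_0^2)$. This is convex, with value $c^2$ and derivative zero at $cc_0$.
Hence $S$ and all its iterates $S^j$ are convex and nondecreasing, and
\[
\varphi(s)=\inf_{j\ge0}\big\{j+\lambda(1-S^j(s))\big\}
\]
is concave and nonincreasing on $s\ge0$.
The difference $S(t)-t$ is decreasing, is at least $\Delta^2$, and equals $1/\lambda$ at $t=c_0$.
Passing from $j$ to $j+1$ changes the expression in braces by $1-\lambda(S(t)-t)$, where $t=S^j(s)$.
The infimum is therefore attained at the first $j$ with $S^j(s)\ge c_0$, and this $j$ is at most $\lceil\Delta^{-2}\rceil$.
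It follows that $\Lambda$ is continuous in $(D,D_0)$, and that
\begin{equation}\label{eq:phi}
\varphi(s)=\lambda(1-s)\ \text{ for } s\ge c_0,\qquad \varphi(s)=1+\varphi(S(s))\ \text{ for } s\le c_0 .
\end{equation}

The function $f(V)=\varphi(1-V)$ satisfies the assumptions of theorem~\ref{th:list}, with slope $\lambda$ at zero, and
\[
f(1)=1+\varphi(c^2)=\varphi(s_0)=\Lambda(D,D_0).
\]
Take $y\in\C$ with $d(x,y)\le D$, so that $\langle\xi^x,\xi^y\rangle\ge c$, and let $B$ satisfy (\ref{eq:list}).
If $\E|\E[\xi^x\mid B]|\le c_0$, then lemma~\ref{lem:moment} and (\ref{eq:phi}), with $s=1-V(B)$, give
\[
f(V(B,\xi^y))\le\varphi(S(s))=f(V(B))-1,
\]
contrary to (\ref{eq:list}).
Hence $\zeta=\operatorname{sign}\E[\xi^x\mid B]$ satisfies $\langle\xi^x,\zeta\rangle>c_0$.
By (\ref{eq:features}), the vector $\hat x_v=\E_t[\zeta(v,t)]$ has
\[
d(x,\hat x)\le\E|\xi^x-\zeta|=1-\langle\xi^x,\zeta\rangle<D_0 .
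\]
The decoder forms this vector for every $B$ on its list and each of the $2^{|\mathcal A|}$ sign functions of $B$. It then uses the check samples.
For any fixed $\epsilon>0$, this attains distortion $D_0+\epsilon$.
Running the argument with $D_0-\epsilon$ and $\delta/2$, and using the continuity of $\Lambda$, completes the proof.
\end{proof}

No non-adaptive code has an asymptotically smaller load when the number of nodes is large.

\begin{theorem}\label{th:converse}
Let $0<D<D_0<1$. Every sequence of $(R,D,D_0,\delta)$-codes with $R\to\infty$, $n/R\to\infty$ and $\delta\to0$ has loads $\ell$ satisfying
\[
\liminf \ell/R\ \ge\ \Lambda(D,D_0).
\]
This holds even if $M$ is an arbitrary function of $(x,\rho)$, and even if all messages and words have entries $\pm1$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~B.
\end{proof}

Theorems~\ref{th:direct} and~\ref{th:converse} identify the optimal load.
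The formula simplifies in the following cases.

\begin{corollary}\label{cor:values}
If $D(2-D)\le D_0<1$, then
\begin{equation}\label{eq:simple}
\Lambda(D,D_0)=1+\frac{D_0D(2-D)}{(D_0-D)^2}.
\end{equation}
In particular, $\Lambda(D,2D)=5-2D$ for $D<1/2$.
For $\beta>1$, put $r=\beta/(\beta-1)$. Then
\begin{equation}\label{eq:limit}
\sup_{0<D<1/\beta}\Lambda(D,\beta D)=\lim_{D\to0}\Lambda(D,\beta D)=\min_{j\ge0}\big\{j+r(2r-z_j)\big\},
\qquad z_0=1,\quad z_{j+1}=z_j+\frac1{z_j}.
\end{equation}
This equals $(\beta^2+1)/(\beta-1)^2$ for $\beta\ge2$, and is asymptotic to $\frac32(\beta-1)^{-2}$ as $\beta\to1$.
\end{corollary}
\begin{proof}
The first condition says that $s_1=c^2\ge c_0$, so the minimum in (\ref{eq:price}) is at $j=1$.
For $D_0=\beta D$, write $s_j=c_0^2+\Delta c_0w_j$. Then
\[
w_0=1,\qquad w_{j+1}=w_j+\frac1{w_j}+\frac{\Delta}{c_0},\qquad \lambda(1-s_j)=r^2(1+c_0)-rc_0w_j .
\]
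The minimum is at the first $j$ with $w_j\ge r$. This index is bounded in terms of $r$, since $w_j^2\ge1+2j$, and the limit follows.
For $0<t<1$, a code for $(tD,tD_0)$ gives a code for $(D,D_0)$: scale the messages and words by $t$, then rescale and clip the output.
The two theorems thus give $\Lambda(D,D_0)\le\Lambda(tD,tD_0)$, so the limit is the supremum.
For $\beta\ge2$, the minimizing index in (\ref{eq:limit}) is $1$.
As $r\to\infty$, it satisfies $j\sim r^2/2$ and $z_j\sim r$, because $z_j^2=2j+O(\log j)$.
\end{proof}

Thus, for large $R$, five times the load of an informed encoder is always enough for twice its error, and no smaller factor works for all $D$.
We next return to the sparse messages of \cite{NL1}, allowing noise as well.

\begin{corollary}\label{cor:sparse}
Fix $0<D<D_0<1$, and let $n\to\infty$ with $1\le k=o(n)$.
Suppose that $x$ is within distortion $D$ of a vector in $[-1,1]^n$ that is $k$-sparse in an orthonormal basis known only to the gateway.
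On every network of section~\ref{sec:model}, distortion $D_0$ is attained with probability $1-o(1)$ and load at most
\[
(\Lambda(D,D_0)+o(1))\,k\log(n/k).
\]
\end{corollary}
\begin{proof}
For each support, cover the Euclidean ball of radius $\sqrt n$ by $(3/\epsilon)^k$ balls of radius $\epsilon\sqrt n$, and clip their centers to the cube.
The resulting model is within distortion $D+\epsilon$ of $x$, and we can take $R=k\log(3en/(k\epsilon))$.
Apply theorem~\ref{th:direct}, and let $\epsilon$ and $\delta$ decrease slowly.
\end{proof}

The sufficient load in \cite{NL1} contains a factor of order $n^2/|\mathcal E|$ on a sparse graph with $|\mathcal E|$ edges, and a factor $D_0^{-2}$.
For fixed $D_0/D$, the leading constant in corollary~\ref{cor:sparse} is bounded independently of both.
The error criteria differ, as noted in section~\ref{sec:model}, and we do not claim that this constant is optimal within the class of sparse models.

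\section{Other Distortion Measures}
\label{sec:metric}

Let $\X$ be a finite set with at least two points. Let $d\ge0$ be symmetric, vanish exactly on the diagonal, and satisfy
\begin{equation}\label{eq:triangle}
d(a,a'')\le2d(a,a')+2d(a',a'').
\end{equation}
This covers all metrics and their squares.
For $i\in\{1,2\}$, let $K_i$ be the least $K$ for which some map $\iota$ from $\X$ into a finite-dimensional real space satisfies
\[
d(a,b)\le\|\iota(a)-\iota(b)\|_i^i\le K\,d(a,b)\qquad\text{for all }a,b.
\]

\begin{theorem}\label{th:metric}
(a) For every $D>0$ and $R\ge0$, every network has an $(R,D,2K_1D,1/10)$-code with load at most $\lceil200(R+3)\rceil\log 2$.
For $R\ge R_0(d,D)$, every network also has an $(R,D,9K_2D,1/10)$-code with load at most $3R$.

(b) For each $\beta\ge1$ and $i\in\{1,2\}$, there is $D>0$ with the following property.
For every integer $m\ge2$ and all sufficiently large $n$, the load $\ell$ of any $(\log m,D,\beta D,1/10)$-code satisfies
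\[
\ell\ge\frac{K_2\log m}{100\beta}\quad(i=2,\text{ any network}),\qquad\quad
\ell e^{2\ell}\ge\frac{K_1\log m}{100\beta}\quad(i=1,\text{ the line}).
\]
\end{theorem}
\begin{proof}
The first claim in (a) is corollary~\ref{cor:parity}, applied to threshold functions of the coordinates of $\iota$.
For the second, use the scaled coordinates of a Euclidean embedding as features.
After rescaling $d$ and $D$, we have $d(x,y)\le\|\xi^x-\xi^y\|^2\le K_2d(x,y)$.
Put $u=K_2D$, and apply theorem~\ref{th:list} with $f(V)=\min(V/u,2)$.
If $d(x,y)\le D$, then $V(B,\xi^y)\le u$, so (\ref{eq:list}) gives $V(B)<2u$.
The decoder tries all functions $z$ of $B$ with values in a fixed fine grid. For each, it takes $\hat x_v$ to be a symbol whose feature vector is nearest to $z(v,\cdot)$.
One of these choices has $d(x,\hat x)\le4\|\xi^x-z\|^2\le8.5u$, and the check samples finish the argument.
Part (b) is proved in Appendix~C.
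\end{proof}

\begin{corollary}\label{cor:metric}
Consider a family of distortion measures as above.
There are constants $\alpha,\beta$ such that $(R,D,\beta D,1/10)$-codes of load at most $\alpha R$ exist for every member, every $D>0$, every network and every $R\ge\log2$, if and only if $K_1$ is bounded over the family.
If the codes are required only for $R\ge R_0(d,D)$, the condition becomes that $K_2$ is bounded.
\end{corollary}

The two conditions differ.
Squared error on $\{1,\dots,q\}$ has $K_2=1$ and $K_1\ge q-1$, and there are also metrics with $K_2=1$ and unbounded $K_1$ \cite{KV}.
Up to constant factors, sums of absolute errors, taken after a change of representation, are the only distortions in this class whose losses are bounded on all networks and for all model sizes.

\section{Conclusion}
\label{sec:conclusion}

We have determined the asymptotic worst-case load of non-adaptive distributed compression under mean absolute error, for fixed distortion levels and $1\ll R\ll n$.
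Ignorance of the correlation model multiplies the load by $\Lambda(D,D_0)$.
Spreading the messages over a multi-hop network, one sample per node, costs nothing further to first order.
For general finite metrics, bounded losses on all networks and for all model sizes are equivalent to an embedding into $\ell_1$.

The layered code is not computationally efficient, since its decoder keeps a weight for every word of the model.
Its lower-order terms also depend on $D$ and $D_0$.
Reaching the same load efficiently for sparse models remains open.

\section*{Appendix A: Proof of theorem~\ref{th:list}}

The decoder combines progressive mixtures, as in \cite{YB}, with an energy-increment argument of the kind used in weak regularity lemmas \cite{FK}.
Layering against side information of unknown quality goes back to \cite{HB}.
All asymptotic notation below refers to $R\to\infty$ and is uniform in $n$, the network, $\C$, $x$ and $y$.

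\paragraph{Parameters.}
Let $a>0$ be the right derivative of $f$ at zero.
Choose an integer $p\ge2$ so large that $\epsilon=1/p$ satisfies $a\epsilon\le1/20$ and $20a\epsilon f(1)<\delta$.
For $1\le l\le p$, let $\tau_l$ be the length of $\{s\in[0,1]:f'(s)\ge al/p\}$.
Since $f'$ is nonincreasing, rounding it down to a multiple of $a/p$ and integrating gives
\begin{equation}\label{eq:layers}
f(V)-a\epsilon\le\frac ap\sum_{l=1}^p\min(V,\tau_l)\le f(V),\qquad0\le V\le1 .
\end{equation}
Set $\sigma=\epsilon$, $g=\lceil\sqrt R\rceil$, $\mathcal A=\epsilon\mathbb Z\cap[-1,1]$, and
\[
J=\Big\lceil(1+20a\epsilon)\frac{aR}{pL}\Big\rceil .
\]
The code has $J$ rounds, each with one packet at each level $\tau_l$.
By (\ref{eq:layers}), its load is at most $(1+20a\epsilon)f(1)R+o(R)$, which is within the claimed bound.

\paragraph{A decoder with advice.}
Fix $\C$, $x$ and $y\in\C$, and write $\xi=\xi^x$.
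We first allow the decoder a little advice from a helper who knows $x$, $y$ and the past.
The decoder keeps a probability vector $w$ on $\C$, initially uniform, and a function $B:\Omega\to\mathcal A$, initially constant.

Initially and whenever $B$ changes, the helper supplies a table $\psi:\mathcal A\times\Xi\to\mathcal A$, such that $\psi(B,\xi^y)$ is $\E[\xi\mid B,\xi^y]$ rounded to $\mathcal A$.
Each word $y'\in\C$ then makes the prediction $z_{y'}=\psi(B,\xi^{y'})$.
Write $V=V(B)$ and $V^+=V(B,\xi^y)$. By orthogonality,
\begin{equation}\label{eq:pred}
\|\xi-z_y\|^2\le V^++\epsilon^2 .
\end{equation}

For the current packet and $u\in\{\pm1\}^g$, define
\[
Q_{y'}(u)=\prod_{i=1}^g\frac{1+\sigma z_{y'}(\omega_i)u_i}{2},\qquad
\bar Q=\sum_{y'}w(y')Q_{y'},\qquad
\pi(u)=\prod_G\frac1{E_{G,u_G}+4^{-|G|}},
\]
and let $P=\prod_GP_G$. For a probability distribution $Q$, the decoder can compute the score
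\[
Z(Q)=\frac1N+\sum_{u:\,h(u)=h(U)}Q(u)\pi(u).
\]
After the packet, it multiplies each $w(y')$ by $Z(Q_{y'})/Z(\bar Q)$.
Since $Z$ is affine, $w$ remains a probability vector.
We always have $1/N\le Z(Q)\le1+4^g$, so one packet changes $\log w(y)$ by $O(g)$.

By Bayes' rule, with the weights held before the packet,
\begin{equation}\label{eq:bayes}
\bar Q(U)=\prod_{i=1}^g\frac{1+\sigma\bar z_i(\omega_i)U_i}{2},
\end{equation}
where $\bar z_i$ is the average of the functions $z_{y'}$ with weights proportional to $w(y')\prod_{j<i}(1+\sigma z_{y'}(\omega_j)U_j)$.
Call a round \emph{improving} if, in one of its packets, some $i$ has $\|\xi-\bar z_i\|^2<V-5\epsilon$.
At the end of such a round, the helper names this packet and supplies $i$ and $U_1,\dots,U_{i-1}$.
The decoder replaces $B$ by $\bar z_i$ rounded to $\mathcal A$, and keeps its current weights $w$.
Rounding increases the squared distance to $\xi$ by at most $4\epsilon$, so $V(B)$ falls by at least $\epsilon$.
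There are therefore at most $p$ improving rounds.

All the advice together has at most $e^{O(g)}$ possible values.
The actual decoder tries each of them, and lists all functions $B$ that arise.
It remains to show that the run with the correct advice meets (\ref{eq:list}) with probability $1-o(1)$.

\paragraph{One packet.}
Condition on all earlier packets. We claim that the following four inequalities hold with probability $1-o(1)$:
\begin{align}
\log\frac{P(U)}{Q_y(U)}&\le L(V^++2\epsilon)+g^{2/3},\label{eq:t1}\\
\log\frac{P(U)}{\bar Q(U)}&\ge\frac{\sigma^2}{2}\sum_{i=1}^g\|\xi-\bar z_i\|^2-g^{2/3},\label{eq:t2}\\
\big|\log\big(P(U)\pi(U)\big)\big|&\le g^{2/3},\label{eq:t3}\\
\sum_{u\ne U:\,h(u)=h(U)}\bar Q(u)\pi(u)&\le e^{g^{2/3}}/N .\label{eq:t4}
\end{align}

Given the points $\omega_i$, the string $U$ has the product law $P$, whatever the groups are.
Hence the pairs $(\omega_i,U_i)$ are independent and identically distributed, and $\bar z_i$ depends only on the earlier pairs.
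The negative entropy of a sign with mean $t$ has second derivative $1/(1-t^2)$.
So, for $b,b'\in[-1,1]$, the relative entropy between signs with means $\sigma b$ and $\sigma b'$ lies between
\[
\frac{\sigma^2(b-b')^2}{2}\qquad\text{and}\qquad\frac{\sigma^2(b-b')^2}{2(1-\sigma^2)} .
\]
By (\ref{eq:bayes}), the left sides of (\ref{eq:t1}) and (\ref{eq:t2}) are sums of $g$ terms bounded by $\log3$.
Each differs from the sum of its conditional means by a martingale of variance $O(g)$.
Chebyshev's inequality, (\ref{eq:pred}) and the bound $(V^++\epsilon^2)/(1-\epsilon^2)\le V^++2\epsilon$ now give (\ref{eq:t1}) and (\ref{eq:t2}).

Let $E_G^*=E_{G,U_G}/P_G(U_G)$, which is a unit exponential. Since $P_G\ge4^{-|G|}$,
\[
\prod_G\frac1{1+E_G^*}\le P(U)\pi(U)\le\prod_G\frac1{E_G^*}.
\]
The left side of (\ref{eq:t3}) thus has mean $O(\sqrt g)$, and Markov's inequality applies.

The hashes are independent of the points and the exponentials, and each $u\ne U$ has $h(u)=h(U)$ with probability $1/N$.
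Moreover, for each fixed $u$ and $G$,
\[
\E\frac{1}{E_{G,u_G}+4^{-|G|}}\le1+\log(1+4^{|G|})\le3|G| .
\]
The left side of (\ref{eq:t4}) therefore has mean at most
\[
\frac1N\,\E\sum_u\bar Q(u)\pi(u)\le\frac{(3g)^{\sqrt g+1}}{N},
\]
and Markov's inequality gives (\ref{eq:t4}). This proves the claim.

Suppose that (\ref{eq:t1})--(\ref{eq:t4}) hold for a packet of level $\tau$ in a round that is not improving.
Keeping only the term $1/N$, or only the term $u=U$, gives
\[
\log Z(Q_y)\ge-L\big(\min(V^+,\tau)+2\epsilon\big)-O(g^{2/3}).
\]
Bounding separately the term $1/N$, the term $u=U$ and the remaining terms gives
\[
\log Z(\bar Q)\le-L\big(\min(V,\tau)-5\epsilon\big)+O(g^{2/3}).
\]
For large $R$, the change in $\log w(y)$ is therefore at least
\begin{equation}\label{eq:gain}
L\big(\min(V,\tau)-\min(V^+,\tau)-8\epsilon\big).
\end{equation}

\paragraph{All rounds.}
By Markov's inequality, with probability $1-o(1)$, only $o(J)$ rounds contain a packet that violates one of (\ref{eq:t1})--(\ref{eq:t4}).
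These rounds and the improving rounds together change $\log w(y)$ by $o(R)$.
Suppose, on this event, that (\ref{eq:list}) fails throughout the run.
By (\ref{eq:layers}) and (\ref{eq:gain}), each remaining round increases $\log w(y)$ by at least
\[
\frac{pL}{a}\big(f(V)-f(V^+)-9a\epsilon\big)\ge\frac{pL}{a}(1-9a\epsilon).
\]
The total increase is at least $(1+20a\epsilon)(1-9a\epsilon)R-o(R)$, which exceeds $R$ for large $R$ because $0<a\epsilon\le1/20$.
This is impossible, since $\log w(y)$ starts at a value of at least $-R$ and never exceeds zero. \qed

\section*{Appendix B: Proof of theorem~\ref{th:converse}}

The proof tests one encoder against a chain of random models, all of which give the messages the same distribution.
By passing to a subsequence, we may assume that $\ell=O(R)$, so that $\ell=o(n)$.

Let $X$ be uniform on $\{\pm1\}^n$, and let $M=M(X,\rho)$.
For a finitely supported random variable $\Gamma\in[0,1]$, define side information $Y^\Gamma$ as follows.
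Independently at each node, draw a copy $\Gamma_v$ of $\Gamma$. Reveal $\Gamma_v$, and reveal the product of $X_v$ with an independent sign of mean $\Gamma_v$.
Put
\[
F(\Gamma)=H(M\mid Y^\Gamma,\rho)\le\ell .
\]
Write $[\mu;\eta,\gamma]$ for the variable that equals $\eta$ with probability $\mu$ and $\gamma$ otherwise.
Let $F_0(\mu)=F([\mu;0,1])$, which corresponds to erasing each message with probability $\mu$.
We establish three properties of $F$.

\paragraph{Property 1.}
\emph{Fix $0<\mu<1$ and $0<\eta\le\gamma\le1$ with $(1-\mu)\gamma<1-D_0$ and $\mu\eta+(1-\mu)\gamma>1-D$. Then}
\begin{equation}\label{eq:p1}
F([\mu;0,\gamma])\ge F([\mu;\eta,\gamma])+(1-o(1))R .
\end{equation}

Put each node in a set $\mathcal I$ independently with probability $\mu$, and draw uniform signs outside $\mathcal I$.
Let $\Theta_0$ consist of $\mathcal I$ and these signs.
Draw $m=\lfloor e^R\rfloor$ words $y^1,\dots,y^m$ that agree with these signs outside $\mathcal I$ and have independent uniform signs on $\mathcal I$.
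These words form the model. Let $\Theta$ consist of $\Theta_0$ and the words.
Choose $W$ uniformly from $\{1,\dots,m\}$. Obtain $X$ by multiplying the entries of $y^W$ by independent signs, of mean $\eta$ on $\mathcal I$ and $\gamma$ elsewhere.

The vector $X$ is uniform, and
\[
H(M\mid\Theta,\rho)\le H(M\mid\Theta_0,\rho)=F([\mu;0,\gamma]),\qquad
H(M\mid\Theta,W,\rho)=F([\mu;\eta,\gamma]).
\]
It suffices to show that $I(W;M\mid\Theta,\rho)\ge(1-o(1))R$.

Use the inner product $\langle x,x'\rangle=\frac1n\sum_vx_vx'_v$.
With probability $1-o(1)$, we have $d(X,y^W)\le D$ and hence, by (\ref{eq:code}), $\langle X,\hat x\rangle=1-d(X,\hat x)\ge1-D_0$.
Given $(\Theta,W,\rho)$, the entries of $X$ are independent, and $\hat x$ ranges over at most $e^\ell=e^{o(n)}$ vectors.
Hoeffding's inequality and a union bound over these vectors give, with probability $1-o(1)$,
\[
\langle X,\hat x\rangle\le(1-\mu)\gamma+\eta\langle y^W\mathbf 1_{\mathcal I},\hat x\rangle+o(1).
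\]
Put $\epsilon=(1-D_0-(1-\mu)\gamma)/2>0$. With probability $1-o(1)$, the index $W$ then belongs to
\[
\mathcal L=\{w:\langle y^w\mathbf 1_{\mathcal I},\hat x\rangle\ge\epsilon\}.
\]
Since $R=o(n)$, with probability $1-o(1)$ all inner products $\langle y^w\mathbf 1_{\mathcal I},y^{w'}\mathbf 1_{\mathcal I}\rangle$ with $w\ne w'$ are at most $\epsilon^2/2$.
In that case,
\[
|\mathcal L|^2\epsilon^2\le\Big\|\sum_{w\in\mathcal L}y^w\mathbf 1_{\mathcal I}\Big\|^2\le|\mathcal L|+|\mathcal L|^2\epsilon^2/2,
\]
so $|\mathcal L|\le2/\epsilon^2$.
The set $\mathcal L$ is a function of $(M,\Theta,\rho)$.
Fano's inequality for lists gives $H(W\mid M,\Theta,\rho)=o(R)$, which proves (\ref{eq:p1}).

\paragraph{Property 2.}
\emph{If $\Gamma\le\gamma$, where $0<\gamma\le1$, and $\E\Gamma^2=(1-\mu)\gamma^2$, then}
\begin{equation}\label{eq:p2}
F(\Gamma)\ge F([\mu;0,\gamma]).
\end{equation}

We use the strong data processing inequality for the binary symmetric channel \cite{AG}; see also \cite{PW}, which develops the comparison with erasures.
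It states that if $Z$ is a sign with any joint law with $M$, and $Z'$ is $Z$ times an independent sign of mean $\theta$, then $I(M;Z')\le\theta^2I(M;Z)$.

Change the side information one node at a time.
At node $v$, condition on $\rho$ and on the side information at all other nodes.
Let $Z$ be $X_v$ times an independent sign of mean $\gamma$.
An observation of type $\Gamma$ is obtained from $Z$ by using $\theta=\Gamma_v/\gamma$. It therefore gives at most $\E(\Gamma/\gamma)^2\,I(M;Z)=(1-\mu)I(M;Z)$ information about $M$.
An observation of type $[\mu;0,\gamma]$ gives exactly this amount.
No replacement increases the conditional entropy of $M$, and (\ref{eq:p2}) follows.

\paragraph{Property 3.}
\emph{The ratio $F_0(\mu)/\mu$ is nonincreasing on $(0,1]$.}

This is a form of Han's inequality. Let $\mathcal I$ be the erased set.
Since $M$ is a function of $(X,\rho)$, the chain rule gives
\[
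F_0(\mu)=\E_{\mathcal I}\,I(M;X_{\mathcal I}\mid X_{\mathcal I^c},\rho)
=\mu\sum_{v=1}^n\E_{\mathcal I}\,I\big(M;X_v\mid X_1,\dots,X_{v-1},X_{\{u>v\}\setminus\mathcal I},\rho\big).
\]
The entries of $X$ are independent, so each information in the sum is nonincreasing as $\mathcal I$ grows. This proves the property.

\paragraph{The chain.}
Slightly decrease $D$ and increase $D_0$, and from now on let all symbols of section~\ref{sec:analysis} refer to the new values.
Then (\ref{eq:p1}) applies whenever $(1-\mu)\gamma=c_0$ and $\mu\eta+(1-\mu)\gamma=c$.
We use it a fixed number of times, with a common value $R'=(1-o(1))R$ for its last term.

Let $j_*\ge1$ be the first index with $s_{j_*}\ge c_0$.
For $j<j_*$, define $\gamma_j,\mu_j,\eta_j$ from $s_j$ by (\ref{eq:params}), and put
\[
\Gamma_j=[\mu_j;0,\gamma_j],\qquad \Gamma_j^+=[\mu_j;\eta_j,\gamma_j].
\]
Their means are $c_0$ and $c$, and their second moments are $s_j$ and $s_{j+1}$, respectively. In particular, $s_{j_*}\le1$.
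Property~1 gives $F(\Gamma_j)\ge F(\Gamma_j^+)+R'$.
If $j+1<j_*$, then $\Gamma_j^+\le\gamma_j\le\gamma_{j+1}$, and property~2 gives $F(\Gamma_j^+)\ge F(\Gamma_{j+1})$.
At the last step, property~2 with $\gamma=1$ gives $F(\Gamma^+_{j_*-1})\ge F_0(1-s_{j_*})$. Therefore
\begin{equation}\label{eq:chain}
\ell\ge F(\Gamma_0)\ge j_*R'+F_0(1-s_{j_*}).
\end{equation}

Applying properties 1, 2 and 3 in turn, we also have
\[
F_0(D_0)\ \ge\ R'+F([D_0;\Delta/D_0,1])\ \ge\ R'+F_0\Big(D_0-\frac{\Delta^2}{D_0}\Big)\ \ge\ R'+\Big(1-\frac{\Delta^2}{D_0^2}\Big)F_0(D_0).
\]
Hence $F_0(D_0)\ge\lambda D_0R'$.
Since $0\le1-s_{j_*}\le D_0$, property~3 gives $F_0(1-s_{j_*})\ge\lambda(1-s_{j_*})R'$.
With (\ref{eq:chain}), this yields $\ell\ge\Lambda(D,D_0)R'$ for the perturbed distortion levels.
The theorem follows from the continuity of $\Lambda$. \qed

\section*{Appendix C: Proof of theorem~\ref{th:metric}(b)}

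We use the duality between embeddings and Poincar\'e inequalities \cite{LLR}.
Such inequalities were turned into information bounds in \cite{AJP}. The additional ingredient for the line is that each node has few possible outputs.

Let $\mathcal K_i$ be the closed convex cone of functions $\{a,b\}\mapsto\|\iota(a)-\iota(b)\|_i^i$ on pairs of distinct symbols.
There are nonnegative weights $\mu\ne0$ and $\nu$ on the pairs such that
\begin{equation}\label{eq:dual}
\sum\nu\chi\le\sum\mu\chi\quad\text{for all }\chi\in\mathcal K_i,\qquad\quad \sum\nu d\ge K_i\sum\mu d .
\end{equation}
If $K_i=1$, take $\mu=\nu$.
Otherwise, for $1\le K<K_i$, separate the box $\{d\le\chi\le Kd\}$ from the cone by a unit linear functional. Take a limit point as $K\uparrow K_i$, and let $\nu$ and $\mu$ be its positive and negative parts.
The cone contains the constant function $1$, which forces $\mu\ne0$.

Put $t=K_i/(40\beta)$, scale the weights so that $\sum(t\mu+\nu)=1$, and let $D=t\sum\mu d$.
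Independently at each node $v$, draw a labeled pair $A_v$. It is $\{a,b\}$ labeled \emph{near} with probability $t\mu_{ab}$, and $\{a,b\}$ labeled \emph{far} with probability $\nu_{ab}$.
Draw $m$ words. At a near node, they all equal a fixed element of the pair. At a far node, they are independent uniform elements of the pair.
Choose a uniform index $W$.
Let $X$ equal $y^W$ at far nodes, and be an independent uniform element of the pair at each near node.
The pairs $(A_v,X_v)$ are independent, and $X_v$ is uniform on the pair in $A_v$.

As $n\to\infty$, the distance $d(X,y^W)$ tends in probability to $D/2$, and the distance between two different words tends to $\frac12\sum\nu d\ge20\beta D$.
By (\ref{eq:triangle}), a successful reconstruction is then within $4\beta D$ of $y^W$, and of no other word.
Thus $W$ can be identified with error probability at most $1/10+o(1)$.
The binary entropy of $1/10$ is less than $\frac12\log2$. For large $n$, Fano's inequality and data processing therefore give
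\begin{equation}\label{eq:fano}
I(X_{\rm far};M\mid A,\rho)\ \ge\ I(W;M\mid A,y^1,\dots,y^m,\rho)\ \ge\ 0.4\log m ,
\end{equation}
where $X_{\rm far}$ denotes the messages at far nodes.

Let $G_v=(X_1,\dots,X_{v-1},(A_u)_{u\ne v},\rho)$, which is independent of $(A_v,X_v)$.
Given $G_v$, let $P_{v,a}$ be the law of $M$ when node $v$ holds $a$. This law does not depend on $A_v$.
Define
\[
\chi(a,b)=\sum_{v=1}^n\E\,\mathrm{JS}(P_{v,a},P_{v,b}),
\]
where the Jensen--Shannon divergence $\mathrm{JS}$ is the mutual information between a fair choice of one of two laws and a sample from it.
By the chain rule,
\[
\ell\ge I(X;M\mid A,\rho)=\sum(t\mu+\nu)\chi\ge t\sum\mu\chi .
\]
Expand the left side of (\ref{eq:fano}) by the chain rule as well.
Since the messages are independent given $A$, adding the earlier near messages to the conditioning can only increase each term.
Hence $\sum\nu\chi\ge0.4\log m$.

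The Jensen--Shannon divergence is a squared Hilbert space distance \cite{FT}, so $\chi\in\mathcal K_2$.
For $i=2$, (\ref{eq:dual}) now gives $\ell\ge0.4\,t\log m$, which is the claim.

For $i=1$, the network is the line.
Given $G_v$, the input of node $v$ is fixed, so $P_{v,a}$ depends on $a$ only through the content of the outgoing edge.
There are thus at most $e^\ell$ different laws $P_{v,a}$.
Let $\varrho(a,b)=\mathrm{JS}(P_{v,a},P_{v,b})^{1/2}$, and let $\varrho_*(a,b)$ be the minimum, over chains from $a$ to $b$, of the longest $\varrho$-step.
A chain need not repeat a law, so $\varrho_*\le\varrho\le e^\ell\varrho_*$.
For each $s\ge0$, the relation $\varrho_*^2\le s$ is an equivalence relation, and the indicator of lying in different classes belongs to $\mathcal K_1$.
Consequently,
\[
\varrho_*^2=\int_0^\infty\mathbf 1\{\varrho_*^2>s\}\,ds\ \in\ \mathcal K_1 .
\]
Averaging over $G_v$ and summing over $v$ gives $\chi_*\in\mathcal K_1$ with $\chi_*\le\chi\le e^{2\ell}\chi_*$.
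By (\ref{eq:dual}), $\sum\nu\chi\le e^{2\ell}\sum\mu\chi$, and hence $\ell e^{2\ell}\ge0.4\,t\log m$. \qed

\begin{thebibliography}{99}

\bibitem{NL1} M. Nabaee and F. Labeau, ``Non-adaptive distributed compression in networks,'' arXiv:1301.5973, 2013.

\bibitem{NL2} M. Nabaee and F. Labeau, ``Quantized network coding for correlated sources,'' arXiv:1212.5288, 2012.

\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.

\bibitem{Kashyap} A. Kashyap, L. A. Lastras-Monta\~no, C. Xia, and Z. Liu, ``Distributed source coding in dense sensor networks,'' arXiv:0710.3974, 2007.

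\bibitem{KOR} E. Kushilevitz, R. Ostrovsky, and Y. Rabani, ``Efficient search for approximate nearest neighbor in high dimensional spaces,'' \emph{SIAM J. Comput.}, vol.~30, 2000.

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.

\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. STOC}, 2019; arXiv:1901.09100.

\bibitem{AKR} A. Andoni, R. Krauthgamer, and I. Razenshteyn, ``Sketching and embedding are equivalent for norms,'' in \emph{Proc. STOC}, 2015; arXiv:1411.2577.

\bibitem{AJP} A. Andoni, T. S. Jayram, and M. P\u{a}tra\c{s}cu, ``Lower bounds for edit distance and product metrics via Poincar\'e-type inequalities,'' in \emph{Proc. SODA}, 2010.

\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

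\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{KV} S. Khot and N. Vishnoi, ``The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$,'' \emph{J. ACM}, vol.~62, 2015.

\bibitem{YB} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.

\bibitem{FK} A. Frieze and R. Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol.~19, 1999.

\bibitem{HB} C. Heegard and T. Berger, ``Rate distortion when side information may be absent,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.

\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, 1976.

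\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}, Springer, 2017.

\bibitem{LLR} N. Linial, E. London, and Y. Rabinovich, ``The geometry of graphs and some of its algorithmic applications,'' \emph{Combinatorica}, vol.~15, 1995.

\bibitem{FT} B. Fuglede and F. Tops{\o}e, ``Jensen--Shannon divergence and Hilbert space embedding,'' in \emph{Proc. ISIT}, 2004.

\end{thebibliography}

\end{document}
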